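# Sharp Bounds for Selectors in the Mean and outside Small Exception Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how regular a selector can be made, in the mean, when the dimension of the values is unrestricted. The multifunctions are $1$-Hausdorff-Lipschitz on the unit cube of $\mathbb R^n$, $n\ge2$, with compact convex values in a Euclidean space. For sufficiently small $\eta$, the least $L^2$ norm of the derivative of an $\eta$-accurate selector has worst-case order exactly $\sqrt n\,(\log 1/\eta)^{1/4}$. For fixed $n$, the same power of the logarithm is the exact order of the least Lipschitz constant when accuracy may fail on finitely many blocks of fixed total volume $\varepsilon\in(0,1/2]$. For compact convex values in $\ell_2$, an exact selector always exists in the Besov space $B^1_{2,4}$, and an example on the square shows that the index $4$ cannot be lowered. The optimal Lipschitz constant without an exception set is not determined.

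## 1 Introduction

### 1.1 Steiner Selectors

Osinenko [Osi26] develops differential inclusions from finite certificates. For convex values, his selection mechanism is the Steiner point. An $L$-Hausdorff-Lipschitz multifunction on a block of $\mathbb R^n$, with compact convex values in $\mathbb R^m$, receives an $mL$-Lipschitz selector [Osi26, Theorem 6.2]. The dimensional factor passes to the approximate selectors of Theorem 6.3 there. It then enters the exponents in the stability and Picard estimates of Proposition 7.3 and Theorem 7.3.

Those certificates tolerate two defects. A velocity may miss the prescribed set by $\eta$, and the requirement may be dropped on a multiblock of cost $\varepsilon$ [Osi26, Definition 7.7]. The Steiner bound uses neither tolerance.

### 1.2 Motivation and Goal

The goal is to find what replaces the factor $m$ when both tolerances are used. Normalize $L=1$, and take the worst case over all $m$ and all such multifunctions on $[0,1]^n$. For fixed $n\ge2$ and fixed $0<\varepsilon\le1/2$, the least Lipschitz constant has exact order
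$$(\log 1/\eta)^{1/4},\qquad \eta\to0 .$$
If the derivative is measured in $L^2$, no exception set is needed. The order is then $\sqrt n\,(\log1/\eta)^{1/4}$, with absolute constants, for sufficiently small $\eta\le1/n$. Both statements form Theorem 5.1.

Theorem 5.2 treats exact selectors for compact convex values in $\ell_2$. Among the spaces $B^1_{2,q}$, the smallest that always contains a selector is $B^1_{2,4}$. Outside a set of small measure, the modulus $t(\log1/t)^a$ can be achieved for every $a>1/4$ and, in general, for no $a<1/4$.

The exponent has a geometric explanation. A path of bounded speed can turn by about $K^{-1/2}$ on each of $K$ scales, because turns add in squares. Averaging over directions takes a second square root. The upper bound uses random paths that turn this much. The lower bound uses the fact that no path turns more on average.

### 1.3 Related Work

The Lipschitz constant of the Steiner point has order $\sqrt m$. No selector defined on all convex bodies of $\mathbb R^m$ does better [PY89]; see also [Vit85]. That lower bound concerns the whole space of convex bodies and does not address a fixed number of parameters. For one parameter, Moreau's sweeping process gives an exact selector with no loss in the constant [Mor77]; see [BC02] for related results. Fefferman and Shvartsman [FS18] prove a finiteness principle for Lipschitz selection, with constants depending on the dimension of the values. I know of no published sharp bound in the mean that is uniform in $m$ for $n\ge2$.

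Several ideas below are borrowed.

- The upper bound combines Moreau's catching-up algorithm with the Fourier mechanism of velocity averaging [GLPS88]. Averaging over random paths is close in spirit to probabilistic tree embeddings [Bar96]. The passage from the mean to a large set is Lipschitz truncation [AF84].
- The lower bound rests on the square-function estimate of Dorronsoro and Jones [Dor85, Jon89]. Its scheduling step is a causal version of the passage from Carleson families to sparse families [LN19]. Building a Hausdorff-Lipschitz multifunction from selections on trees resembles the core construction of [FS18].

A critical fourth power also occurs in the work of Naor and Young on the Heisenberg group [NY22]. Their results are not used here.

### 1.4 Structure of Work

- Section 2 fixes the selector notions and states three standard tools.
- Section 3 constructs selectors from random paths.
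- Section 4 constructs the extremal multifunction on the square.
- Section 5 combines the bounds and applies the example to differential inclusions.

## 2 Basic Notions

**Remark 2.1.** This section collects definitions and quoted results. All reasoning is classical. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate further dependence.

**Notation 2.1.** Put $B=[0,1]^n$, and let $\mu$ be Lebesgue measure. The space $\mathbb H$ is $\mathbb R^m$ or $\ell_2$, with norm $|\cdot|$. We write $|Ds|^2=\sum_i|\partial_is|^2$, and $\|\cdot\|_2$ is the $L^2$ norm.

**Definition 2.1 (Admissible multifunction).** A multifunction $F:B\rightrightarrows\mathbb H$ is *admissible* if its values are nonempty, compact and convex, and $d_H(F(x),F(x'))\le|x-x'|$ for all $x,x'$.

**Definition 2.2 (Selectors).** A function $s:B\to\mathbb H$ is

1. an *exact selector* if $s(x)\in F(x)$ for all $x$;
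2. an *$\eta$-metrical selector* if $d(s(x),F(x))\le\eta$ for all $x$;
3. an *$(\varepsilon,\eta)$-selector* if the last inequality holds outside finitely many rational blocks whose volumes sum to at most $\varepsilon$.

**Remark 2.2.** Unlike [Osi26], we allow exception blocks to meet $\partial B$, and we measure the error in the Euclidean norm rather than coordinatewise. The choice of error norm does not change the orders in Theorem 5.1, since the example of Section 4 has dimension polynomial in $\log(1/\eta)$.

**Notation 2.2 (Fourier energies).** Functions and multifunctions on $B$ are extended to be even and $2$-periodic in each coordinate. This preserves Lipschitz constants. Give $\mathbb T=\mathbb R^n/2\mathbb Z^n$ its probability measure. For $s\in L^2(\mathbb T;\mathbb H)$, let $\hat s(\xi)$, $\xi\in\pi\mathbb Z^n$, be its Fourier coefficients. Put
$$e_k(s)=4^k\sum_{2^k\le|\xi|<2^{k+1}}|\hat s(\xi)|^2\quad(k\ge1),\qquad [s]_q=\Big(\sum_{k\ge1}e_k(s)^{q/2}\Big)^{1/q}.$$
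Thus $[s]_q$ is the seminorm of $B^1_{2,q}$, and $[s]_2$ is comparable to $\|Ds\|_2$.

**Theorem 2.1 (Standard tools).**

1. (Kirszbraun [Kir34].) A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb H$ extends to $\mathbb R^n$ with the same constant.
2. (Maximal function inequality; see [Haj96].) For every smooth $u:\mathbb T\to\mathbb H$ there is $g:B\to[0,\infty)$ with $\|g\|_2\le C_n\|Du\|_2$ and
$$|u(x)-u(x')|\le|x-x'|\,(g(x)+g(x')),\qquad x,x'\in B.$$
3. (Dorronsoro–Jones [Dor85, Jon89].) Let $X:\mathbb R\to\mathbb R^2$ be $1$-Lipschitz. For a compact interval $J$, let $\delta(J)$ be the uniform distance on $J$ from $X$ to the affine maps. Then
$$\int_J\int_0^{|J|}\delta([t-r,t+r])^2\,\frac{dr\,dt}{r^3}\le C|J|.$$

**Remark 2.3.** In item 2, $g$ is a multiple of the maximal function of $|Du|$. The vector case follows by applying the scalar inequality to $\langle u,v\rangle$ for unit vectors $v$. Item 3 follows from its scalar case coordinatewise.

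**Lemma 2.1 (Smoothing).** *Let $s$ be a measurable exact selector of an admissible $F$. Let $2\le q\le4$ and $0<\eta\le1/2$. Then $F$ has an $\eta$-metrical selector $u$, smooth on $\mathbb T$, with*
$$\|Du\|_2\le C\,[s]_q\,(\log(n/\eta))^{1/2-1/q}.$$

*Proof.* Put $u(x)=\mathbb E\,s(x+\eta Z/\sqrt n)$, where $Z$ is a standard Gaussian vector in $\mathbb R^n$. The distance to $F(x)$ is convex, so $d(u(x),F(x))\le\eta\,\mathbb E|Z|/\sqrt n\le\eta$.

Put $w_k=\exp(-4^k\eta^2/n)\le1$. Parseval's identity and Hölder's inequality give
$$\|Du\|_2^2\le4\sum_kw_ke_k(s)\le4[s]_q^2\Big(\sum_kw_k\Big)^{1-2/q}.$$
Finally, $\sum_kw_k\le C\log(n/\eta)$. ∎

## 3 Selectors from Random Paths

**Remark 3.1.** This section proves the upper bounds. Along one path, successive nearest-point projections follow $F$ without exceeding the speed of the path. We average the resulting points over random paths with a common endpoint. The velocity has one independent noise component for each frequency band.

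### 3.1 A Weighted Estimate

**Proposition 3.1 (Weighted energy).** *Let $F$ be admissible. Let $b_1,\dots,b_J\ge0$ satisfy $\sum_kb_k^2\le1$. There is a measurable $s:\mathbb T\to\mathbb H$ with $s(x)\in F(x)$ for all $x$ and*
$$\sum_{k=1}^Jb_ke_k(s)\le Cn.$$

*Proof.* Translate the values so that $0\in F(0)$. Indices with $b_k=0$ are omitted below. Put
$$N=2^J,\qquad\tau=1/N,\qquad N_k=\Big\lceil\frac{1}{2^kb_k\tau}\Big\rceil .$$
Since $2^kb_k\tau\le1$,
$$1\le2^kb_k\tau N_k\le2. \tag{3.1}$$
Take independent standard Gaussian vectors $U$ and $Z_{k,\nu}$, $\nu\ge0$, in $\mathbb R^n$. Define velocities and displacements by
$$V_j=U+\sum_kb_kZ_{k,\lfloor j/N_k\rfloor},\qquad S_j=\tau\sum_{0\le l<j}V_l .$$
Then $\mathbb E|V_j|^2\le2n$.

Let $Y_0(x)$ be the point of $F(x)$ nearest to $0$. For $1\le j<N$, let $Y_j(x)$ be the point of $F(x+S_j)$ nearest to $Y_{j-1}(x)$. These points depend continuously on $x$ and on the velocities. The increments $D_0=Y_0$ and $D_j=Y_j-Y_{j-1}$ satisfy $|D_0|\le\sqrt n$ and $|D_j|\le\tau|V_{j-1}|$. Hence
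$$\sum_{r=0}^{N-1}\big(\mathbb E\|D_r\|_2^2\big)^{1/2}\le3\sqrt n. \tag{3.2}$$
Set
$$s(x)=\tau\sum_{j=0}^{N-1}\mathbb E\,Y_j(x-S_j).$$
This is an average of points of $F(x)$, so $s(x)\in F(x)$.

Let $\mathcal F_r$ be generated by $U$ and all $Z_{k,\nu}$ with $\nu N_k<r$. The increment $D_r$ is $\mathcal F_r$-measurable. Therefore
$$\hat s(\xi)=\sum_{r=0}^{N-1}\mathbb E\big[\hat D_r(\xi)\,G_r(\xi)\big],\qquad G_r(\xi)=\tau\sum_{j=r}^{N-1}\mathbb E\big[e^{-\mathrm i\xi\cdot S_j}\mid\mathcal F_r\big]. \tag{3.3}$$

Fix $r$ and a frequency with $2^k\le|\xi|<2^{k+1}$. Write $S_j=P_j+Q_j$, where $P_j$ collects the Gaussian terms belonging to $\mathcal F_r$. The remainder $Q_j$ is independent of $\mathcal F_r$.

The interval $[r,j)$ contains at least $(j-r)/N_k-2$ complete intervals $[\nu N_k,(\nu+1)N_k)$. By (3.1), each contributes at least $1$ to the variance of $\xi\cdot Q_j$. Thus
$$\mathbb E\big[e^{-\mathrm i\xi\cdot S_j}\mid\mathcal F_r\big]=c_je^{-\mathrm i\xi\cdot P_j},\qquad0\le c_j\le\min\{1,e^{1-(j-r)/(2N_k)}\},$$
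with deterministic $c_j$. In particular, $\sum_jc_j\le CN_k$.

The difference $P_j-P_l$ is $\tau(j-l)U$ plus a vector independent of $U$. Hence
$$\big|\mathbb E\,e^{-\mathrm i\xi\cdot(P_j-P_l)}\big|\le e^{-4^k\tau^2(j-l)^2/2}.$$
Using $2^k\tau\le1$ and (3.1), we obtain
$$\mathbb E|G_r(\xi)|^2\le\tau^2\sum_jc_j\sum_{d\in\mathbb Z}e^{-4^k\tau^2d^2/2}\le C\,\frac{\tau N_k}{2^k}\le\frac{C}{4^kb_k}.$$
The Cauchy–Schwarz inequality in (3.3) now gives
$$2^k\sqrt{b_k}\,|\hat s(\xi)|\le C\sum_r\big(\mathbb E|\hat D_r(\xi)|^2\big)^{1/2}.$$
Take the $\ell_2$ norm over the frequencies in the bands under consideration. Minkowski's inequality, Parseval's identity and (3.2) finish the proof. ∎

### 3.2 Selection

**Theorem 3.1 (Besov selector).** *Every admissible multifunction has a measurable exact selector with $[s]_4\le C\sqrt n$.*

*Proof.* Let $\mathcal S$ consist of all $s\in L^2(\mathbb T;\mathbb H)$ with $s(x)\in F(x)$ almost everywhere. This set is nonempty, bounded, closed and convex, hence weakly compact. The functional
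$$\Phi_J(s)=\sum_{k\le J}e_k(s)^2$$
is convex and continuous. It therefore has a minimizer $s$ on $\mathcal S$.

For $s'\in\mathcal S$ and $0\le t\le1$, minimality and convexity of $e_k$ give
$$\Phi_J(s)\le\sum_{k\le J}\big((1-t)e_k(s)+te_k(s')\big)^2.$$
Differentiating at $t=0$ yields $\Phi_J(s)\le\sum_{k\le J}e_k(s)e_k(s')$. If $\Phi_J(s)>0$, choose $s'$ by Proposition 3.1 with $b_k=e_k(s)/\Phi_J(s)^{1/2}$. It follows that $\Phi_J(s)^{1/2}\le Cn$.

The sets $\{s\in\mathcal S:\Phi_J(s)\le C^2n^2\}$ are thus nonempty. They are weakly compact and decrease with $J$, so they have a common element. Average this element over the $2^n$ coordinate reflections. By convexity, the result lies in $\mathcal S$ and satisfies the same bound. It is the extension of a function on $B$, and a change on a null set makes it exact everywhere. ∎

**Corollary 3.1 (Metrical selectors).** *Let $F$ be admissible, and let $0<\varepsilon,\eta\le1/2$.*

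1. *There is a smooth $\eta$-metrical selector $u$ with $\|Du\|_2\le C\sqrt n\,(\log(n/\eta))^{1/4}$.*
2. *There is an $(\varepsilon,\eta)$-selector whose Lipschitz constant on all of $B$ is at most $C_n\varepsilon^{-1/2}(\log1/\eta)^{1/4}$.*

*Proof.* The first claim follows from Theorem 3.1 and Lemma 2.1.

For the second, take such a $u$ with accuracy $\eta/2$, and take $g$ from Theorem 2.1(2). Put $\lambda=C_n\varepsilon^{-1/2}(\log1/\eta)^{1/4}$, with $C_n$ large enough that Chebyshev's inequality gives $\mu\{g>\lambda\}\le\varepsilon/2$. On $\{g\le\lambda\}$ the map $u$ is $2\lambda$-Lipschitz. Extend this restriction to a $2\lambda$-Lipschitz map $s$ on $B$.

The set $\{x:d(s(x),F(x))\ge\eta\}$ is compact and lies in $\{g>\lambda\}$. It can therefore be covered by finitely many rational blocks of total volume at most $\varepsilon$. ∎

**Corollary 3.2 (Modulus on a large set).** *Let $s$ be the selector of Theorem 3.1. For every $a>1/4$ and $\varepsilon>0$ there is a measurable $G\subseteq B$ with $\mu(B\setminus G)\le\varepsilon$ such that*
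$$|s(x)-s(x')|\le C_{n,a}\,\varepsilon^{-1/2}\,t(\log1/t)^a$$
*whenever $x,x'\in G$ and $0<t=|x-x'|\le1/2$.*

*Proof.* Let $u_J$ be the Fourier sum of $s$ over $|\xi|<2^{J+1}$. Then
$$\|Du_J\|_2\le2J^{1/4}[s]_4,\qquad\|s-u_J\|_2\le2^{-J}[s]_4.$$
Let $g_J$ be associated with $u_J$ by Theorem 2.1(2). The function
$$g=\sum_{J=1,2,4,\dots}J^{-a}\big(g_J+2^J|s-u_J|\big)$$
satisfies $\|g\|_2\le C_{n,a}$. Choose a power of two $J$ with $\log_2(1/t)\le J<2\log_2(1/t)$. Comparison with $u_J$ gives
$$|s(x)-s(x')|\le tJ^a(g(x)+g(x')).$$
Chebyshev's inequality for $g$ supplies $G$. ∎

## 4 An Extremal Multifunction

**Remark 4.1.** This section proves the lower bound for $n=2$. To every point of the plane we attach a half-space. A point that remembers the past can stay in these half-spaces with bounded speed along every $1$-Lipschitz path. A selector has no memory, and it has to oscillate at many frequencies at once.

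### 4.1 Packets

**Notation 4.1.** Fix a power of two $M\ge2$, and put $K=M^2$ and $R=2^{18}$. The value space is
$$\mathbb H=(\mathbb C^M)^{4K}\cong\mathbb R^{8M^3}.$$
Its elements have components $y_k=(y_{k,j})_{0\le j<M}$, $1\le k\le4K$. We write $|y_k|_1=\sum_j|y_{k,j}|$. With $\omega_j=(\cos(\pi j/M),\sin(\pi j/M))$, define
$$\Lambda_x(y)=\operatorname{Re}\sum_{k,j}2^ky_{k,j}\,e^{-\mathrm i2^k\omega_j\cdot x},\qquad Q=\{y:|y_k|_1\le2^{1-k}\sqrt M\text{ for all }k\}.$$

**Definition 4.1 (Cells).** For $1\le l\le K$, put $T_l=8^{-l}/R$. A *cell of level $l$* is an interval $I=[a,a+T_l)$ with $a\in T_l\mathbb Z$. Its predecessor is $I^-=I-T_l$. The cell of level $l$ containing $t$ is denoted by $I_l(t)$.

**Definition 4.2 (Packet).** Let $X:\mathbb R\to\mathbb R^2$ be a $1$-Lipschitz path, with $\delta$ as in Theorem 2.1(3). Let $I=[a,a+T)$ be a cell of level $l$.

Let $\theta_I$ be the least number in $\{1/M,2/M,4/M,\dots,1\}$ such that
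$$\delta([a-24T,a])\le12\,\theta_IT. \tag{4.1}$$
The value $1$ always qualifies. Put $\rho_I=R\theta_IT=8^{-l}\theta_I$. Then $\rho_I=2^{-k}$ for some $1\le k\le4K$.

Put $v_I=(X(a)-X(a-T))/T$. Let $A_I$ consist of the $M\theta_I$ indices $j$ with the smallest $|\omega_j\cdot v_I|$, with ties resolved by index. The *packet* $p_I\in\mathbb H$ has the entries
$$(p_I)_{k,j}=\frac{\rho_I}{\sqrt{M\theta_I}}\,e^{\mathrm i\,\omega_j\cdot X(a)/\rho_I},\qquad j\in A_I,$$
for this value of $k$. All its other entries vanish.

**Remark 4.2.** A packet depends only on the path up to time $a$. Its Euclidean norm is $\rho_I$, and the $|\cdot|_1$ norm of its nonzero component is $\rho_I\sqrt{M\theta_I}$. A closed arc of length $\pi\theta_I$ in $\mathbb R/\pi\mathbb Z$ contains at least $M\theta_I$ of the angles $\pi j/M$. Centering the arc at a direction orthogonal to $v_I$ gives
$$|\omega_j\cdot v_I|\le2\theta_I,\qquad j\in A_I. \tag{4.2}$$

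**Lemma 4.1 (Packing).** *Put*
$$\sigma_l(t)=\sum_{l'=l}^K\big(\theta_{I_{l'}(t)}^2+\theta_{I_{l'}(t)^-}^2\big).$$
*There is an absolute constant $W\ge1$ such that $\int_I\sigma_l\,dt\le W|I|$ for every cell $I$ of level $l$.*

*Proof.* Let $I'=[a,a+T)$ be a cell, and write $\delta_{I'}=\delta([a-24T,a])$. Minimality in (4.1) gives $\theta_{I'}^2\le M^{-2}+\delta_{I'}^2/T^2$.

For $(t,r)\in I'\times[25T,50T]$, the interval $[t-r,t+r]$ contains $[a-24T,a]$. This rectangle therefore contributes at least $c\,\delta_{I'}^2/T$ to the integral in Theorem 2.1(3). Rectangles of different cells are disjoint. Applying that estimate to an interval of length $50|I|$ containing $I$, we get
$$\sum_{I'\subseteq I}\theta_{I'}^2|I'|\le KM^{-2}|I|+C|I|\le C|I|.$$
The predecessors of the cells in $I$ lie in $I\cup I^-$, so their contribution is bounded in the same way. ∎

### 4.2 Lifts

**Definition 4.3 (Lift of a path).** On a cell $I=[a,a+T_l)$ of level $l$, put
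$$\lambda_I(t)=\min\Big\{1,\ \frac2{T_l}\,\mu\{t'\in[a,t]:\sigma_l(t')\le2W\}\Big\},$$
$$y^l(t)=(1-\lambda_I(t))\,p_{I^-}+\lambda_I(t)\,p_I.$$
The *lift* of $X$ is $y=\sum_{l=1}^Ky^l$. Thus each level passes from one packet to the next, and pauses whenever $\sigma_l$ is large.

**Lemma 4.2 (Speed and size).** *The value $y(t)$ depends only on the restriction of $X$ to $(-\infty,t]$. The lift is $L_0$-Lipschitz, where $L_0=8R\sqrt{2W}$. Moreover, $y(t)\in Q$ and $|y(t)|\le1$.*

*Proof.* The first claim follows from the definitions. By Lemma 4.1, the inequality $\sigma_l\le2W$ holds on at least half of each cell of level $l$. Hence $\lambda_I$ increases from $0$ to $1$, and $y^l$ is locally Lipschitz on $\mathbb R$.

For almost every $t$,
$$\dot y(t)=2\sum_{l\in\mathcal L}\frac{p_{I_l(t)}-p_{I_l(t)^-}}{T_l},$$
where $\mathcal L$ is a set of levels with $\sigma_l(t)\le2W$. If $\mathcal L$ is nonempty, its least element shows that
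$$\sum_{l\in\mathcal L}\big(\theta_{I_l(t)}^2+\theta_{I_l(t)^-}^2\big)\le2W.$$

We have $|p_I|/|I|=R\theta_I$. Packets in different components are orthogonal. A packet of level $l$ in component $k$ has $\theta_I=2^{-k}8^l$. Within one component, the sum of these numbers over distinct levels is at most twice the largest. Therefore
$$\Big|\sum_{l\in\mathcal L}\frac{p_{I_l(t)}}{T_l}\Big|\le2R\Big(\sum_{l\in\mathcal L}\theta_{I_l(t)}^2\Big)^{1/2}\le2R\sqrt{2W}.$$
The same bound holds for the predecessors, and so $|\dot y|\le L_0$.

By Remark 4.2,
$$|y_k(t)|_1\le2^{-k}\sqrt M\sum_{l:\,2^{-k}8^l\le1}(2^{-k}8^l)^{1/2}\le2^{1-k}\sqrt M,$$
and $|y(t)|\le\sum_l8^{-l}\le1$. ∎

**Lemma 4.3 (Half-space condition).** *For every $t$, one has $\Lambda_{X(t)}(y(t))\ge K/2$.*

*Proof.* Fix $t$ and put
$$\beta_l=\frac{\delta([t-3T_l,t])}{T_l},\qquad\vartheta_l=\min\{\theta_{I_l(t)},\theta_{I_l(t)^-}\},\qquad\Theta=\sum_{l=1}^K\sqrt{\vartheta_l}.$$
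Then $\Theta\ge K/\sqrt M\ge2$, and $\beta_K\le3/2$.

We first bound the numbers $\beta_l$. Let $l\ge2$ and $T=T_l$. Both $I_l(t)$ and $I_l(t)^-$ have their left endpoints in $[t-2T,t]$. By (4.1), some affine map $\ell$ approximates $X$ within $12\vartheta_lT$ on $[t-24T,t-2T]$. Another affine map $\ell'$ approximates $X$ within $\beta_lT$ on $[t-3T,t]$.

On $[t-3T,t-2T]$ these maps differ by at most $(12\vartheta_l+\beta_l)T$. By extrapolation, they differ by at most five times this amount on $[t-3T,t]$. Thus $\ell$ approximates $X$ within $(60\vartheta_l+6\beta_l)T$ on $[t-24T,t]$. Since $T_{l-1}=8T$,
$$\beta_{l-1}\le9\vartheta_l+\tfrac34\beta_l,\qquad\text{hence}\qquad\sqrt{\beta_{l-1}}\le3\sqrt{\vartheta_l}+\tfrac78\sqrt{\beta_l}.$$
Summation gives
$$\sum_{l=1}^K\sqrt{\beta_l}\le8\big(\sqrt{\beta_K}+3\Theta\big)\le32\,\Theta. \tag{4.3}$$

Now let $l$ be any level, and let $I=[a,a+T)$ be $I_l(t)$ or $I_l(t)^-$. The expression
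$$X(t)-X(a)-(t-a)v_I$$
is a linear combination of three values of $X$ on $[t-3T,t]$. It vanishes for affine paths, and the absolute values of its coefficients sum to at most $6$. Its norm is therefore at most $6\beta_lT$. Together with (4.2), this shows that the phases
$$\varphi_j=\frac{\omega_j\cdot(X(t)-X(a))}{\rho_I},\qquad j\in A_I,$$
satisfy $|\varphi_j|\le(4+6\beta_l/\theta_I)/R$.

The inequality $\cos\varphi\ge1-2\sqrt{|\varphi|}$ holds for all real $\varphi$. It gives
$$\Lambda_{X(t)}(p_I)=\frac1{\sqrt{M\theta_I}}\sum_{j\in A_I}\cos\varphi_j\ge\sqrt M\Big[\Big(1-\frac4{\sqrt R}\Big)\sqrt{\vartheta_l}-\frac5{\sqrt R}\sqrt{\beta_l}\Big].$$
The same bound holds for the convex combination $y^l(t)$. Sum over $l$ and use (4.3) with $\sqrt R=512$:
$$\Lambda_{X(t)}(y(t))\ge\Big(1-\frac{164}{512}\Big)\sqrt M\,\Theta\ge\frac K2.\qquad∎$$

### 4.3 The Lower Bound

**Definition 4.4 (The multifunction $F_M$).** For $x\in\mathbb R^2$, let $F_M(x)$ be the closed convex hull of all points $y(t)/L_0$, where $t\in\mathbb R$ and $y$ is the lift of a $1$-Lipschitz path with $X(t)=x$. Put $\eta_M=2^{-5M^2}/L_0$.

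**Lemma 4.4 (Admissibility).** *The multifunction $F_M$ is $1$-Hausdorff-Lipschitz. Its values are nonempty compact convex subsets of $Q$ and of the unit ball. On $F_M(x)$ one has $\Lambda_x\ge K/(2L_0)$.*

*Proof.* Constant paths show that the values are nonempty. The inclusions and the inequality follow from Lemmas 4.2 and 4.3.

Let $X(t)=x$, and let $x'$ be another point. Change the path after time $t$ so that it travels straight to $x'$ at unit speed and stops. This does not change $y(t)$. At time $t+|x-x'|$, the new lift divided by $L_0$ lies in $F_M(x')$ and is within $|x-x'|$ of $y(t)/L_0$. Pass to closed convex hulls, and then interchange $x$ and $x'$. ∎

**Theorem 4.1 (Lower bound on every set of positive measure).** *There is an absolute constant $c_0>0$ with the following property. Let $B=[0,1]^2$, let $s:B\to\mathbb R^{8M^3}$ be Lipschitz, and put*
$$G=\{x\in B:d(s(x),F_M(x))\le\eta_M\}.$$
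*Then*
$$1+\int_B|Ds|\,dx\ge c_0\,\mu(G)\sqrt M.$$

*Proof.* Let $z(x)$ be the point of the convex set $Q$ nearest to $s(x)$. Projection is nonexpansive and fixes $F_M(x)$. Hence $|Dz|\le|Ds|$ almost everywhere, and $d(z(x),F_M(x))\le\eta_M$ on $G$. The functional $\Lambda_x$ has norm at most $2^{4K+1}\sqrt M$. By Lemma 4.4,
$$\Lambda_x(z(x))\ge\frac K{2L_0}-\frac{2^{1-K}\sqrt M}{L_0}\ge\frac K{4L_0},\qquad x\in G. \tag{4.4}$$

Fix a nonzero smooth radial function $\phi\ge0$ supported in the unit disc. Its Fourier transform $\hat\phi(\xi)=\int\phi(x)e^{-\mathrm i\xi\cdot x}dx$ is a positive constant on the unit circle. Let $\psi$ be the multiple of $\Delta\phi$ whose transform equals $1$ there. Put $\psi_k(x)=4^k\psi(2^kx)$. Since $\hat\psi$ vanishes at the origin and decays rapidly, Plancherel's theorem gives
$$\sum_k\|\psi_k*1_G\|_{L^2(\mathbb R^2)}^2\le C. \tag{4.5}$$

Convolution with $\psi_k$ does not change a Fourier transform at the frequencies $2^k\omega_j$. Therefore
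$$\int_G\Lambda_x(z(x))\,dx\le\sum_{k=1}^{4K}2^k\int_{\mathbb R^2}\big|\psi_k*(1_Gz_k)\big|_1\,dx. \tag{4.6}$$
Extend $z$ by reflection, while $1_G$ remains zero outside $B$. Then
$$\psi_k*(1_Gz_k)(x)=z_k(x)\,(\psi_k*1_G)(x)+\int\psi_k(h)1_G(x-h)\big(z_k(x-h)-z_k(x)\big)\,dh.$$
Both terms vanish outside $[-1,2]^2$. For the first, use $|z_k|_1\le2^{1-k}\sqrt M$. For the second, use $|\cdot|_1\le\sqrt M\,|\cdot|$ and integrate $Dz_k$ along segments of length $|h|\le2^{-k}$. The $k$th summand of (4.6) is thus at most
$$C\sqrt M\Big(\|\psi_k*1_G\|_{L^2(\mathbb R^2)}+\int_B|Dz_k|\,dx\Big).$$
Apply the Cauchy–Schwarz inequality in $k$, together with (4.4) and (4.5):
$$\frac{K\mu(G)}{4L_0}\le C\sqrt{MK}\Big(1+\int_B|Ds|\,dx\Big).$$
Since $K=M^2$, this is the claim. ∎

**Remark 4.3 (Finite data).** The example can be replaced by elementary data in the sense of [Osi26]. At the nodes of a rational grid of step $h$ on $B$, choose rational polytopes within Hausdorff distance $h$ of $F_M$. Interpolate them bilinearly by Minkowski sums.

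Support functions are then interpolated bilinearly. The resulting multifunction is therefore $5$-Hausdorff-Lipschitz and lies within $3h$ of $F_M$. If $3h\le\eta_M/2$, it satisfies Theorem 4.1 with accuracy $\eta_M/2$.

## 5 Optimal Bounds

**Remark 5.1.** This section puts the two constructions together. It treats metrical selectors first, then exact selectors, and finally solutions of differential inclusions.

### 5.1 Metrical Selectors

**Definition 5.1 (Selection constants).** Put
$$\mathsf D_n(\eta)=\sup_F\,\inf\{\|Ds\|_2:s\text{ is a Lipschitz }\eta\text{-metrical selector of }F\},$$
$$\mathsf L_n(\varepsilon,\eta)=\sup_F\,\inf\{\operatorname{Lip}(s):s\text{ is an }(\varepsilon,\eta)\text{-selector of }F\}.$$
Both suprema run over all $m$ and all admissible $F:[0,1]^n\rightrightarrows\mathbb R^m$.

**Theorem 5.1 (Exact order).** *There is an absolute constant $\eta_0>0$ such that, for $n\ge2$, $0<\varepsilon\le1/2$ and $0<\eta\le\min\{\eta_0,1/n\}$,*
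$$c\sqrt n\,(\log1/\eta)^{1/4}\le\mathsf D_n(\eta)\le C\sqrt n\,(\log1/\eta)^{1/4},$$
$$c\,(\log1/\eta)^{1/4}\le\mathsf L_n(\varepsilon,\eta)\le C_n\,\varepsilon^{-1/2}(\log1/\eta)^{1/4}.$$

*Proof.* The upper bounds follow from Corollary 3.1.

Let $M$ be the largest power of two with $\eta\le\eta_M$. If $\eta_0$ is small enough, such an $M$ exists and satisfies $c_0\sqrt M\ge4$. Maximality gives $M^2\ge c\log(1/\eta)$.

For $\mathsf L_n$, take $F(x)=F_M(x_1,x_2)$. Let $s$ be a Lipschitz $(\varepsilon,\eta)$-selector. By Fubini's theorem, on some slice parallel to the first two axes its error is at most $\eta$ on a set of area at least $1/2$. Theorem 4.1 on that slice gives $\sqrt2\operatorname{Lip}(s)\ge c_0\sqrt M/4$.

For $\mathsf D_n$, take the admissible product
$$F(x)=\prod_{i=1}^{\lfloor n/2\rfloor}F_M(x_{2i-1},x_{2i}).$$
Apply Theorem 4.1 to the $i$th factor of a Lipschitz $\eta$-metrical selector, on every slice parallel to the corresponding two axes. This factor contributes at least $cM$ to $\|Ds\|_2^2$. Summing over $i$ gives $\|Ds\|_2^2\ge cnM$. ∎

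### 5.2 Exact Selectors

**Theorem 5.2 (Optimal regularity of exact selectors).** *Every admissible $F:[0,1]^n\rightrightarrows\ell_2$ has an exact selector in $B^1_{2,4}$. For each $a>1/4$, this selector has modulus $O(t(\log1/t)^a)$ outside a set of arbitrarily small measure.*

*There is an admissible $F_\infty:[0,1]^2\rightrightarrows\ell_2$ such that:*

1. *no measurable exact selector belongs to $B^1_{2,q}$ for any $1\le q<4$;*
2. *if $0\le a<1/4$, no exact selector has modulus $O(t(\log1/t)^a)$ on a set of positive measure.*

*Proof.* The positive statements are Theorem 3.1 and Corollary 3.2. Define
$$F_\infty(x)=\prod_{i\ge1}\frac1{2i}F_{2^i}(x)$$
in the Hilbert sum of the value spaces. Each $F_M(x)$ lies in the unit ball, and $\sum_i(2i)^{-2}<1$. Hence the values are compact and $F_\infty$ is admissible.

Write $M=2^i$ and $\eta=\eta_M/(2i)$, so that $\log(1/\eta)\le CM^2$. Suppose a Lipschitz map $u$ is within $\eta$ of $F_\infty$ on a measurable set $G$. Theorem 4.1, applied to the rescaled $i$th factor, gives
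$$c_0\,\mu(G)\sqrt M\le1+2i\,\|Du\|_2. \tag{5.1}$$

Suppose an exact selector has $[s]_q<\infty$ with $q<4$. We may assume $q\ge2$. Lemma 2.1 supplies such a $u$ with $G=B$ and $\|Du\|_2=O(M^{1-2/q})$. Since $1-2/q<1/2$, this contradicts (5.1) for large $i$.

Suppose next that an exact selector $s$ has the modulus in item 2 on a set $G$ of positive measure. Take a maximal $t$-separated subset of $G$, where $t=2^{-6M^2}$. Since $s$ is bounded, its Lipschitz constant on this subset is $O(M^{2a})$. Let $u$ be a Kirszbraun extension from this subset. On $G$, its distance to $F_\infty$ is $O(M^{2a}t)$, which is below $\eta$ for large $i$. Since $2a<1/2$, this again contradicts (5.1). ∎

### 5.3 Filippov Solutions

**Corollary 5.1 (Growth exponent of a solution rule).** *Let $M$ be a sufficiently large power of two, and put $d=8M^3+2$. Consider the $1$-Hausdorff-Lipschitz inclusion*
$$\dot z\in\{0\}\times F_M(x),\qquad z=(x,y)\in\mathbb R^d.$$
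*Let $G\subseteq[0,1]^2$ have measure at least $1/2$. For each $x\in G$, choose an exact solution $z_x$ on $[0,1]$ starting at $(x,0)$. If*
$$|z_x(t)-z_{x'}(t)|\le e^{\lambda t}|x-x'|,\qquad x,x'\in G,\quad0\le t\le1,$$
*then $\lambda\ge c\,d^{1/6}$.*

*Proof.* Put $\lambda'=\max\{\lambda,1\}$ and $t=1/\lambda'$. By convexity, $z_x(t)=(x,ts(x))$ with $s(x)\in F_M(x)$. The map $s$ is $e\lambda'$-Lipschitz on $G$. Extend it to the square and apply Theorem 4.1. For large $M$, this gives $\lambda'\ge c\sqrt M>1$, and hence $\lambda=\lambda'$. ∎

**Remark 5.2.** Consequently, no other selection mechanism can replace the Steiner constant in the Gronwall exponent of [Osi26] by a dimension-free one. This remains true if half of the initial states above are discarded.

**Remark 5.3 (What is not determined).** The lower bound of Theorem 5.1 also applies when no exception set is allowed, but the Lipschitz upper bound does not. The dependence $\varepsilon^{-1/2}$ is not claimed to be optimal, and the endpoint $a=1/4$ in Theorem 5.2 is not treated. For exact selectors on the square with values in $\mathbb R^m$, Theorem 4.1 and the Steiner point place the worst-case Lipschitz constant between the orders $m^{1/6}$ and $m^{1/2}$.

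## 6 Statement of AI Use

This manuscript, including its proofs, was written by an AI system and has not been independently verified.
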